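\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bxbar}{\overline{\boldsymbol{x}}}
\newcommand{\Pe}{P_{\mathrm e}^{(n)}}
\newcommand{\Ph}{\widehat P_{\mathrm e}^{(n)}}
\newcommand{\Qh}{\widehat Q}
\newcommand{\Qt}{\widetilde Q}
\newcommand{\Ilm}{I_{\mathrm{LM}}}
\newcommand{\Clm}{C_{\mathrm{LM}}}
\newcommand{\Cm}{C_{\mathrm{M}}}

\title{A Short Diagnosis of the Refuted Mismatched Decoding \\ Converse via Sparse Satellite Codes}
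\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Scarlett (2026) showed that the permutation lemma, Proposition~6.5, and two individual steps of Balakirsky's mismatched decoding converse (1995) are false. His proofs use a two-letter superposition code, numerical dual certificates, and a lengthy enumeration. We give short, self-contained proofs of all four results. For the same channel, metric, composition, test channel, and rate, one elementary code refutes the lemma and the proposition together. The argument rests on one inequality: under both the true channel and Balakirsky's restriction, a competing codeword gains no metric from the positions where zero was sent. This inequality also refutes one of the two steps, and a two-codeword example of length six refutes the other.
\end{abstract}

\section{Introduction}

In mismatched decoding, the code may be designed freely but the receiver must use a prescribed metric. The basic achievable rate is the LM rate \cite{Hui,CK81}, and Balakirsky \cite{Bal} claimed that it cannot be exceeded when the channel input is binary. Scarlett, Somekh-Baruch, Martinez, and Guill\'en i F\`abregas \cite{SSMG} disproved this numerically. Scarlett \cite{Sca} recently located errors within Balakirsky's argument, proving that the following are false:
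\begin{itemize}
\item[(i)] the permutation lemma \cite[Lemma~4.5]{Bal}, which passes decoding errors from a test channel to the true channel;
\item[(ii)] \cite[Proposition~6.5]{Bal}, according to which errors persist when certain competing codewords are discarded;
\item[(iii)] the steps \cite[Eqs.~(75) and (76)]{Bal} in the proof of that proposition.
\end{itemize}
These are Lemmas 1--4 of \cite{Sca}. We reprove them, keeping every parameter that their statements specify. Items (i) and (ii) are combined in Theorem~\ref{thm:main}, and (iii) is treated in Section~\ref{sec:steps}. The secondary issues raised in \cite[Section~3.4]{Sca} are not considered here.

The proof of (i) in \cite{Sca} imports the superposition coding theorem and its evaluation on pairs of symbols from \cite{SSMG}. The proof of (ii) adds a type analysis on an augmented pair alphabet and two further dual certificates. We use none of these. Apart from the sizes of type classes and Hoeffding's inequality, Section~\ref{sec:diagnosis} needs no outside result, and its longest numerical calculation has six terms.

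The idea is to add $\varepsilon n$ extra ones to each word of an ordinary random code. This changes the log-metric of a word by only $O(\varepsilon n)$, and so costs $O(\varepsilon)$ in rate. For the channel at hand, however, the positions of the extra ones carry a rate of order $\varepsilon\log(1/\varepsilon)$. The two appendices, which the main proofs do not use, give by-products for the same channel and metric. One is an explicit zero-rate code refuting (i) and (ii). The other is a proof that the LM rate is not tight in which no rate is evaluated numerically, as asked for in \cite[Section~IV]{SSMG}.

\subsection{Problem Setup}

{\bf Decoding rule.} Let $W=\{W_x(y)\}$ be a channel from $\{0,1\}$ to a finite set $\cY$, and let $q(x,y)>0$ be the metric. Given a code $\cC_n\subseteq\{0,1\}^n$ and an output $\by$, the decoder maximizes $q^n(\bx,\by)=\prod_j q(x_j,y_j)$ over $\bx\in\cC_n$. A tie is an error. The maximal error probability over an $n$-letter channel $K_n$ is written $\Pe(K_n)$. Logarithms are natural, and $h$ is the binary entropy function.

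{\bf Achievable rates.} The mismatch capacity $\Cm$ is the supremum of the rates at which $\Pe(W^n)\to0$ is possible on the memoryless channel $W^n$. With $PW$ denoting the output distribution for input distribution $P$, the LM rate $\Ilm(P)$ is the minimum of the mutual information $I(P,V)$ over channels $V$ such that
\begin{equation}
PV=PW,\qquad \E_{P\times V}[\log q(X,Y)]\ge\E_{P\times W}[\log q(X,Y)].
\label{eq:feasible}
\end{equation}
We put $\Clm=\max_P\Ilm(P)$. We call $V$ \emph{admissible} if it satisfies \eqref{eq:feasible} and $I(P,V)\le I(P,W)$.

{\bf Combinatorial channels.} A code has \emph{composition} $P$ if all its words have type $P$. For a channel $K$, let $\T_K^n(\bx)$ be the set of outputs with conditional type $K$ given $\bx$. The \emph{combinatorial channel} $K_n$ draws its output uniformly from this set. As in \cite{Bal,Sca}, whenever these channels are used, $n$ runs over the multiples of a fixed integer, chosen so that all prescribed counts are integers.

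\subsection{Related Work}

{\bf The counter-example and its diagnosis.} The closest works are \cite{SSMG}, from which we take $(P,W,q)$, and \cite{Sca}, from which we take the test channel and the statements to be proved. We also follow \cite{Sca} in separating same-cloud from wrong-cloud errors and in applying the ordinary converse to the test channel. Balakirsky's definitions and claims are used as restated there.

{\bf Coding techniques.} Clouds and satellites originate with Cover \cite{Cover}. Multi-user ensembles were brought to mismatched decoding by Lapidoth \cite{Lap}, and superposition ensembles in \cite{SMG,SB}. Cloud centers that force some symbols to equal one appear, for pairs of symbols, in \cite{SSMG}. We choose the satellites by Gilbert's greedy method \cite{Gil}, and handle the centers by the Chernoff bound that underlies the dual form of the LM rate \cite{MKLS}. The high efficiency of sparse signaling when the zero input cannot produce some output, and the pulse-position codes of Appendix~\ref{app:ppm}, are familiar from capacity per unit cost \cite{Verdu}; see \cite{GLT} for the mismatched setting.

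\section{Claimed Converse and Counter-Example}

\subsection{Summary of the Claims}

Fix $P$ and an admissible $V$. For $a\in\{0,1\}$, let $\cY_a^+=\{y:V_a(y)>W_a(y)\}$, and let $\Delta V_a$ be the probability distribution on $\cY_a^+$ proportional to $V_a-W_a$.

\begin{definition}[{\cite[Definition~6.4]{Bal}}]
Fix a tolerance $\alpha_n>0$, an output $\by$, and a set $Z\subseteq\{1,\dots,n\}$ of selected positions. For a word $\bxbar$, let $k_{ab}(y)$, where $y\in\cY_a^+$, count the $j\in Z$ with $(\bar x_j,y_j)=(b,y)$, and put $k_{ab}=\sum_{y\in\cY_a^+}k_{ab}(y)$. The word \emph{survives} the restriction if
\begin{equation}
|k_{ab}(y)-k_{ab}\Delta V_a(y)|\le\alpha_nk_{ab}
\qquad\text{for all } a,b\in\{0,1\},\ y\in\cY_a^+.
\label{eq:restriction}
\end{equation}
\end{definition}

In all our examples, $\cY=\{0,1,2\}$, $\cY_0^+=\{1,2\}$, and $\cY_1^+=\{0\}$. The conditions with $a=1$ then hold automatically, as do those with $y\notin\cY_a^+$ that are formally included in \cite{Sca}.

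{\bf The two selectors.} The set $Z$ is drawn uniformly subject to one of two rules. Given the transmitted word $\bx$ and the output $\by$, the selector $\Qh$ takes exactly the fraction
\begin{equation}
f(x,y)=\frac{\max\{V_x(y)-W_x(y),0\}}{V_x(y)}\qquad(0/0=0)
\end{equation}
of the positions with $(x_j,y_j)=(x,y)$. The selector $\Qt$ ignores $\bx$: for $y\in\cY_a^+$, it takes exactly the fraction $f(a,y)$ of all positions with $y_j=y$.

A \emph{restricted error} occurs if $\bx$ survives and so does another codeword with at least as large a metric. Let $\Ph(V_n)$ be its probability under $V_n$ and $\Qh$, maximized over $\bx\in\cC_n$.

{\bf The claims.} The following are asserted in \cite{Bal} for codes of composition $P$, with suitable tolerances satisfying $\alpha_n\to0$ and $\alpha_n\sqrt n\to\infty$.
\begin{itemize}
\item {\bf Permutation lemma:} If $\liminf\Pe(V_n)>0$, then $\liminf\Pe(W_n)>0$.
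\item {\bf Proposition 6.5:} $\liminf\Pe(V_n)>0$ if and only if $\liminf\Ph(V_n)>0$.
\item {\bf Eq.~(75):} For each codeword sent over $V_n$, a restricted error is at least as likely under $\Qh$ as under $\Qt$.
\item {\bf Eq.~(76):} Under $V_n$ and $\Qt$, the transmitted word survives with probability tending to one.
\end{itemize}

\subsection{Summary of the Counter-Example}

Unless stated otherwise, we use the parameters of \cite{SSMG,Sca}:
\begin{gather}
P=(0.749,\,0.251),\qquad
W=\begin{bmatrix}0.97&0.03&0\\0.1&0.1&0.8\end{bmatrix},\qquad
q=\begin{bmatrix}1&1&1\\1&0.5&1.36\end{bmatrix},
\label{eq:PWq}\\
V_1=(0.425,\,0.0001,\,0.5749),\qquad
V_0=W_0+\tfrac{251}{749}(-0.325,\,0.0999,\,0.2251).
\label{eq:V}
\end{gather}
Thus $PV=PW=(0.75163,\,0.04757,\,0.2008)$ and $\Delta V_0(1)=999/3250$. Moreover,
\begin{equation}
I(P,V)=H(PV)-H(V|P)=0.68184\ldots-0.54495\ldots<0.137,
\label{eq:IPV}
\end{equation}
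whereas $I(P,W)>0.42$.

{\bf Scores.} Identify each binary word with the set of positions of its ones. Given $\by$, define the \emph{score} of a set $B$ by
\begin{equation}
L(B)=\sum_{j\in B}\ell(y_j),\qquad
\big(\ell(0),\ell(1),\ell(2)\big)=(0,-\lambda,1),\qquad
\lambda=\frac{\log2}{\log1.36}=2.2542\ldots
\end{equation}
The metric of $B$ is $1.36^{L(B)}$, so the decoder maximizes the score. Clearly $L(B)\le|B|$. The mean scores of a transmitted one are
\begin{equation}
\mu_W=0.8-0.1\lambda=0.57457\ldots,\qquad
\mu_V=0.5749-0.0001\lambda=0.57467\ldots
\label{eq:means}
\end{equation}
Since $\mu_V>\mu_W$, the channel $V$ is admissible.

{\bf Two facts about the transmitted word.} Suppose that a word $A$ of type $P$ is sent over $K_n$, where $K\in\{V,W\}$. Its score is deterministic:
\begin{equation}
L(A)=0.251\,\mu_Kn>0.1442\,n.
\label{eq:true-score}
\end{equation}
Also, there is an absolute constant $c>0$ such that every fixed $S\subseteq A$ satisfies
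\begin{equation}
\Pp\big[L(S)\le0.57|S|\big]\le e^{-c|S|}.
\label{eq:hoeffding}
\end{equation}
Indeed, the outputs on $S$ are a sample without replacement from those on $A$. By Hoeffding's inequality \cite[Theorems~2 and~4]{Hoe}, such a sample of size $m$, from a population with mean $\mu$ and range of length $D$, has sum at most $(\mu-\delta)m$ with probability at most $e^{-2m\delta^2/D^2}$.

\section{Diagnosing the Claimed Converse}\label{sec:diagnosis}

The following theorem contains \cite[Lemmas~1 and~4]{Sca}.

\begin{theorem}\label{thm:main}
For the parameters \eqref{eq:PWq}--\eqref{eq:V}, there is a sequence of codes of composition $P$, with rate tending to $0.1375$, such that
\[
\Pe(V_n)\to1,\qquad \Pe(W_n)\to0,\qquad \Ph(V_n)\to0,
\]
where the last limit holds for every tolerance sequence $\alpha_n\to0$. Hence the permutation lemma and Proposition~6.5 of \cite{Bal} are both false.
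\end{theorem}

\subsection{The Effect of the Restriction}

Only the output $2$ has a positive score, and $W$ never produces it from a zero. The channel $V$ does, but the restriction forces a competitor that collects such outputs to collect enough $1$s to cancel them. Put
\[
\alpha^*=\frac{999}{3250}-\frac1{1+\lambda},
\]
which is positive because $999\cdot3.254>3250$.

\begin{lemma}\label{lem:key}
Let $A$ be the transmitted word.
\begin{itemize}
\item[(a)] Under $W_n$ or $W^n$, every word $B$ satisfies $L(B\setminus A)\le0$.
\item[(b)] If $\alpha_n\le\alpha^*$, then for any $\by$ and $Z$, every surviving word $B$ satisfies $L(B\cap Z)\le0$.
\item[(c)] If $\alpha_n\le\alpha^*$, then under $V_n$ and $\Qh$, every surviving word $B$ satisfies $L(B\setminus A)\le0$.
\end{itemize}
\end{lemma}

\begin{proof}
Part (a) holds because $W_0(2)=0$. For (b), the case $(a,b,y)=(0,1,1)$ of \eqref{eq:restriction} gives $k_{01}(1)\ge k_{01}/(1+\lambda)$, so
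\[
L(B\cap Z)=k_{01}(2)-\lambda k_{01}(1)=k_{01}-(1+\lambda)k_{01}(1)\le0.
\]
For (c), unselected positions outside $A$ have non-positive score, since $f(0,2)=1$. Selected positions inside $A$ have score zero, since $f(1,1)=f(1,2)=0$. Therefore
\[
L(B\setminus A)\le L\big((B\setminus A)\cap Z\big)=L(B\cap Z)\le0.\qedhere
\]
\end{proof}

\subsection{Failure of the Permutation Lemma and Proposition 6.5}

In view of Lemma~\ref{lem:key}, the code only needs protection against competitors with $L(B\setminus A)\le0$.

\begin{lemma}\label{lem:code}
There are codes $\cC_n$ of composition $P$, with rate tending to $0.1375$, such that when $A\in\cC_n$ is sent over either $V_n$ or $W_n$, the event
\begin{equation}
L(B)\ge L(A)\ \text{ and }\ L(B\setminus A)\le0\quad\text{for some }B\in\cC_n\setminus\{A\}
\label{eq:event}
\end{equation}
has probability tending to zero, uniformly in $A$.
\end{lemma}

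\begin{proof}
Each codeword will be the disjoint union of a \emph{center} $U$ of size $n/4$ and a \emph{satellite} $S$ of size $m=n/1000$. It therefore has type $P$.

{\bf Satellites.} Fix $U$ and put $t=0.57m$. The complement of $U$ has $750m$ elements. Among its $m$-subsets, the fraction meeting a given one in at least $t$ points is at most
\begin{equation}
\binom mt\,750^{-t}\le\big(2\cdot750^{-0.57}\big)^m\le e^{-3m}.
\label{eq:greedy}
\end{equation}
Greedy selection thus gives a family $\cS(U)$ of $\lceil e^{0.003n}\rceil$ satellites, any two of which share fewer than $t$ points. Fix such a family for every $U$.

{\bf Centers.} Fix an output of type $T$, and let $U'$ be a uniformly random set of size $un$. For $r\in\mathbb R$ and $s\ge0$, summing over all $B\subseteq\{1,\dots,n\}$ gives $\sum_Be^{r|B|+sL(B)}=\prod_j(1+e^{r+s\ell(y_j)})$. Each set of size $un$ and score at least $\theta n$ contributes at least $e^{n(ru+s\theta)}$. Since $\binom n{un}\ge e^{nh(u)}/(n+1)$, we obtain
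\begin{equation}
\Pp[L(U')\ge\theta n]\le(n+1)e^{-nF},\qquad
F=h(u)+ru+s\theta-\sum_yT(y)\log\big(1+e^{r+s\ell(y)}\big).
\label{eq:chernoff}
\end{equation}
Take $T=PW$, $u=1/4$, $\theta=0.1432$, $e^r=1/6$, and $e^s=15$. Using $\lambda>2$, we find
\begin{align}
F&\ge h(\tfrac14)-\tfrac14\log6+0.1432\log15-0.75163\log\tfrac76-\tfrac{0.04757}{1350}-0.2008\log\tfrac72\notag\\
&>0.56233-0.44794+0.38779-0.11587-0.00004-0.25156>0.1347.
\label{eq:F}
\end{align}
Now draw $\lceil e^{0.1345n}\rceil$ centers $U_i$ independently and uniformly. The messages are the pairs $(i,S)$ with $S\in\cS(U_i)$, and $(i,S)$ is encoded as $U_i\cup S$. The rate tends to $0.1345+0.003=0.1375$.

{\bf Error analysis.} Suppose that $A=U_i\cup S$ is sent, and consider the events
\[
\cE_1=\{L(S)\le t\},\qquad
\cE_2=\{L(U_{i'})\ge0.1432\,n\text{ for some }i'\ne i\}.
\]
Under either channel, the output has type $PW$ and is independent of the other centers. By \eqref{eq:hoeffding}, \eqref{eq:chernoff}, and \eqref{eq:F}, the probability of $\cE_1\cup\cE_2$, averaged over the centers, is at most
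\[
\delta_n=e^{-cm}+(n+1)e^{-0.0002n}.
\]
Suppose that neither event occurs, and let $B=U_{i'}\cup S'$ encode another message and satisfy $L(B\setminus A)\le0$. If $i'\ne i$, then \eqref{eq:true-score} gives
\begin{equation}
L(B)<0.1432\,n+m=0.1442\,n<L(A).
\end{equation}
If $i'=i$, then $S'\setminus S=B\setminus A$, and so
\begin{equation}
L(S')\le|S'\cap S|+L(B\setminus A)<t<L(S).
\label{eq:same-cloud}
\end{equation}
In both cases $L(B)<L(A)$.

{\bf Expurgation.} For each message, add the probabilities of $\cE_1\cup\cE_2$ under $V_n$ and $W_n$. Fix centers for which this sum has average at most $2\delta_n$ over the messages, and keep the messages for which it is at most $4\delta_n$. At least half remain. For large $n$ their codewords are distinct, since by the preceding paragraph a message that shares its codeword has $\Pp[\cE_1\cup\cE_2]=1$. For each of them, \eqref{eq:event} has probability at most $4\delta_n\to0$.
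\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Use the codes of Lemma~\ref{lem:code}, which do not depend on $\{\alpha_n\}$. By Lemma~\ref{lem:key}, an error under $W_n$ implies \eqref{eq:event}. So does a restricted error under $V_n$ and $\Qh$, once $\alpha_n\le\alpha^*$. Hence $\Pe(W_n)\to0$ and $\Ph(V_n)\to0$.

Under $V_n$, each codeword $\bx$ is decoded correctly on at least $(1-\Pe(V_n))|\T_V^n(\bx)|$ outputs. These sets of outputs are disjoint and lie in the type class of $PV$. The standard estimates for type classes \cite[Ch.~2]{CKbook} give
\[
1-\Pe(V_n)\le\frac{e^{nH(PV)}}{|\cC_n|\,(n+1)^{-6}e^{nH(V|P)}},
\]
which tends to zero by \eqref{eq:IPV}.
\end{proof}

\subsection{The Two Incorrect Steps}\label{sec:steps}

{\bf Refutation of Eq.~(75).} As in \cite[Lemma~2]{Sca}, this step is refuted on a different channel. We arrange that the only competitor can never survive under $\Qh$, so that no enumeration is needed.

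\begin{lemma}
Let $q$ be as in \eqref{eq:PWq}, and let
\[
P=(\tfrac13,\tfrac23),\qquad
W=\begin{bmatrix}1&0&0\\0&1/2&1/2\end{bmatrix},\qquad
V=\begin{bmatrix}0&1/2&1/2\\1/2&1/4&1/4\end{bmatrix}.
\]
Then $V$ is admissible. If $6$ divides $n$ and $\alpha_n<1/2$, there is a two-word code of composition $P$ whose restricted error probability over $V_n$ is zero under $\Qh$ and at least $1/4$ under $\Qt$. Hence \cite[Eq.~(75)]{Bal} is false.
\end{lemma}

\begin{proof}
Both $PV$ and $PW$ are uniform, $I(P,W)=H(P)\ge I(P,V)$, and the mean scores of a transmitted one satisfy $(1-\lambda)/4>(1-\lambda)/2$. Thus $V$ is admissible. Note that $\Delta V_0(1)=\Delta V_0(2)=1/2$. Send a word $\bx$ of type $P$, and form the other codeword $\bxbar$ by exchanging a zero in position $i$ with a one in position $j$.

Among the positions with output $1$ or $2$, the selector $\Qh$ takes exactly the zeros of $\bx$. Hence $\bxbar$ has $k_{01}=1$ and $|k_{01}(1)-1/2|=1/2>\alpha_n$, and it never survives.

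The selector $\Qt$ takes every position, and $\bx$ survives because $V_b(1)=V_b(2)$ for both $b$. With probability $\sum_yV_0(y)V_1(y)=1/4$ we have $y_i=y_j$. Then $\bxbar$ and $\bx$ have the same joint type with $\by$, so $\bxbar$ survives and ties with $\bx$.
\end{proof}

{\bf Refutation of Eq.~(76).} We return to the main example and recover \cite[Lemma~3]{Sca}. The starting point, that $\Qt$ selects every output equal to $2$, is taken from the proof given there.

\begin{lemma}
For the parameters \eqref{eq:PWq}--\eqref{eq:V} and $\alpha_n\le\alpha^*$, a transmitted word of type $P$ survives with probability zero under $V_n$ and $\Qt$. Hence \cite[Eq.~(76)]{Bal} is false for every sequence $\alpha_n\to0$.
\end{lemma}

\begin{proof}
Let $A$ be sent. Since $f(0,2)=1$, all positions with positive score are selected. Thus $L(A\cap Z)\ge L(A)>0$ by \eqref{eq:true-score}, and Lemma~\ref{lem:key}(b) shows that $A$ does not survive.
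\end{proof}

\section{Conclusion}

In the example of \cite{SSMG,Sca}, the permutation lemma and Proposition~6.5 fail for the same reason. The test channel lets a competitor gain score where zeros were sent. The true channel forbids this, and so does the restriction. A sparse family of satellites with small overlaps turns this difference into a gain in rate.

\appendix

\section{An Explicit Code of Rate Zero}\label{app:ppm}

Neither the permutation lemma nor Proposition~6.5 assumes a positive rate, and \cite[Lemma~4]{Sca} does not prescribe one. Without a rate requirement, a pulse-position code suffices.

\begin{lemma}
Let $m=\lfloor(\log n)/6\rfloor$ and $M=\lfloor n/(100m)\rfloor$. Choose disjoint sets $U,S_1,\dots,S_M$ with $|U|=0.251n-m$ and $|S_i|=m$. For the parameters \eqref{eq:PWq}--\eqref{eq:V}, the code $\{U\cup S_i\}_{i\le M}$ satisfies the three limits of Theorem~\ref{thm:main}.
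\end{lemma}

\begin{proof}
Send $A=U\cup S_i$. By \eqref{eq:hoeffding}, $L(S_i)>0$ with probability tending to one. By Lemma~\ref{lem:key}, every competitor $U\cup S_j$ under $W_n$ has $L(S_j)\le0$, and for large $n$ so does every surviving competitor under $V_n$ and $\Qh$. This proves the last two limits.

Under $V_n$, more than $0.056n$ of the $0.749n$ outputs outside $A$ equal $2$. Reveal the outputs on the sets $S_j$, $j\ne i$, one at a time. There are at most $0.01n$ of them, so each equals $2$ with conditional probability at least $0.046/0.749>e^{-3}$. Each $S_j$ therefore receives only $2$s with conditional probability at least $e^{-3m}\ge n^{-1/2}$. In that case $L(S_j)=m\ge L(S_i)$, which is an error. Correct decoding thus has probability at most $(1-n^{-1/2})^{M-1}\to0$.
\end{proof}

\section{An Analytic Proof that the LM Rate is Not Tight}

The next inequality was obtained in \cite{SSMG} by computing $\Clm$ and a superposition coding rate. The only numerical estimate that we need is $\mu_W>0.57$.

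\begin{lemma}
For the pair $(W,q)$ in \eqref{eq:PWq}, we have $\Cm>\Clm$.
\end{lemma}

\begin{proof}
Let $P=(1-p,p)$ now be a maximizer of $\Ilm$, which exists by continuity \cite{CN}. We may take $0<p<1$, since $\Ilm$ is non-negative and vanishes at the endpoints. In the variables $\tau_y=pV_1(y)/PW(y)\in[0,1]$, the definition of the LM rate becomes the convex program
\[
\Clm=\min\Big\{h(p)-\sum_yPW(y)h(\tau_y):\ \sum_yPW(y)\tau_y=p,\ \sum_yPW(y)\tau_y\ell(y)\ge p\mu_W\Big\}.
\]
The point $V=W$ is feasible and has $\tau_0,\tau_1\in(0,1)$. Moving a little mass from $y=1$ to $y=0$ makes the inequality strict, and mixing slightly with $\tau\equiv p$ then gives a strictly feasible point in $(0,1)^3$. By Slater's theorem \cite[Section~5.2.3]{BV}, the Lagrange dual has the same value and attains it. Since $\max_\tau\{h(\tau)+v\tau\}=\log(1+e^v)$, there are $r\in\mathbb R$ and $s\ge0$ with
\begin{equation}
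\Clm=h(p)+rp+sp\mu_W-\sum_yPW(y)\log\big(1+e^{r+s\ell(y)}\big).
\label{eq:dual}
\end{equation}

Fix a small $\varepsilon>0$. Repeat the construction of Lemma~\ref{lem:code} with satellites of size $m=\lfloor\varepsilon n\rfloor$ and centers of size $\lfloor pn\rfloor-m$. The argument for \eqref{eq:greedy}, with $t=\lceil0.57m\rceil$, gives at least $2^{-m}((1-p)/\varepsilon)^{0.57m}$ satellites per center, with overlaps smaller than $0.57m$.

Send $A=U\cup S$ over $W^n$. By the law of large numbers, with probability tending to one, $L(S)>0.57m$, $L(A)>(p\mu_W-\varepsilon)n$, and the output type is within $\varepsilon$ of $PW$ in each entry. Fix such an output. Competitors in the same cloud lose, by Lemma~\ref{lem:key}(a) and the argument in \eqref{eq:same-cloud}. Those with another center $U'$ lose unless $L(U')\ge(p\mu_W-2\varepsilon)n$. Comparing \eqref{eq:chernoff} with \eqref{eq:dual}, this has probability at most $e^{-n(\Clm-\kappa\varepsilon)}$ for large $n$, where $\kappa>0$ does not depend on $\varepsilon$.

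With $\lceil e^{n(\Clm-2\kappa\varepsilon)}\rceil$ centers, the average error probability therefore tends to zero. Expurgating half the messages gives
\[
\Cm\ge\Clm+\varepsilon\Big(0.57\log\frac{1-p}{\varepsilon}-\log2-2\kappa\Big),
\]
and the last term is positive for small $\varepsilon$.
\end{proof}

\section*{AI Declaration}

This paper was written by an AI system. No computer calculation is part of the proofs, and the numerical values can be checked with a table of logarithms. Statements attributed to \cite{Bal} follow the account in \cite{Sca} and were not compared with the original.

\end{document}
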